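# A FIXED POINT THEOREM FOR AREA-CONTRACTING LIPSCHITZ VECTOR FIELDS IN BANACH SPACES, AND THE PROJECTION METHOD FOR KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a Lipschitz vector field generates a semiflow on a closed convex subset of a Banach space, and that one time map of the semiflow shrinks all areas by a fixed factor less than one. We prove that every trajectory, even one computed with small relative errors, either tends to infinity or converges in norm to an equilibrium. No compactness, reflexivity or differentiability is assumed. On bounded convex sets this gives a fixed point theorem which contains Banach's. In a Hilbert space, we treat Ky Fan inequalities on bounded convex sets whose bifunction consists of a convex term and a term with Lipschitz gradient. If the associated operator is strongly monotone on average over every plane, then a solution exists and the projection method with small nonsummable steps converges strongly. With three-dimensional averages, even approximate solutions may fail to exist.

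2020 Mathematics Subject Classification: 47H10, 34G20, 65K15, 90C33.

Keywords and phrases: fixed points, contraction of areas, Ky Fan inequalities, projection method.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The Ky Fan inequality is the problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1.1}$$

For $f(x,y)=\langle F(x),y-x\rangle$ it becomes the variational inequality $VI(F,C)$. The most basic algorithm for (1.1) is the projection method

$$x^{k+1}=\operatorname{argmin}\Big\{\lambda_kf(x^k,y)+\tfrac12\|y-x^k\|^2:\ y\in C\Big\}. \tag{1.2}$$

Mastroeni [13] proved its convergence for strongly monotone bifunctions of Lipschitz type. Khanh and Vuong [9] treated strongly pseudomonotone variational inequalities. Anh and Tuan [2] extended their result to Lipschitz-type bifunctions whose modulus of strong pseudomonotonicity exceeds the second Lipschitz-type constant. These proofs show that the distance to the unique solution decreases. Methods for nonmonotone problems commonly use a Minty solution for the same purpose (see [6]).

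Two features of [2] suggest another mechanism. A differentiable strongly pseudomonotone mapping has a positive definite derivative on the hyperplane $F(x)^\perp$ at interior points, so it can violate monotonicity in only one direction at a time. The Nash–Cournot model of [2] also has a single bad direction, the total output. One expanding direction destroys the contraction of distances, but it need not destroy the contraction of areas. We therefore ask: *does the contraction of areas suffice, in infinite dimensions, for the existence of a solution and for strong convergence?*

For smooth equations in $\mathbb R^n$, area contraction is a classical tool. It appears in Hartman and Olech [8]. Smith [16] and Li and Muldowney [11] combined it with Pugh's closing lemma to prove convergence to equilibria; see [17] for a survey. Recently, Anikushin [3] treated compact attractors in metric spaces, and [5] applied area contraction to finite-dimensional games. These convergence theorems concern precompact trajectories. Without compactness, existence itself is in doubt: every noncompact bounded closed convex set admits a Lipschitz self-map without approximate fixed points [12].

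We answer the question affirmatively for Lipschitz vector fields in every Banach space (Theorem 2.3), and we deduce a fixed point theorem (Corollary 2.4). The main new step is Lemma 2.2, which derives the convergence of a bounded curve from bounds on the areas spanned by its arcs. The same lemma gives existence for (1.1) and strong convergence of (1.2) when the associated operator is strongly monotone on planes (Theorem 3.5). This class does not contain all strongly pseudomonotone problems. It does contain problems with no Minty solution and problems with a noncompact solution set.

Section 2 contains the results in Banach spaces, and Section 3 is devoted to (1.2). In Section 4 we treat the Nash–Cournot model and show that planes cannot be replaced by three-dimensional spaces.

## 2. Contraction of Areas

In this section $C$ is a nonempty closed convex subset of a real Banach space $X$. A *surface* is a Lipschitz map $u$ from a plane rectangle $Q$ into $X$. We measure areas as in Gromov [7] and Ambrosio and Kirchheim [1].

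**Definition 2.1.** Let $Ju$ be the smallest measurable function such that $|\det D(\psi\circ u,\zeta\circ u)|\le Ju$ a.e. for every pair of 1-Lipschitz functions $\psi,\zeta:X\to\mathbb R$. Put $\operatorname{Area}(u)=\int_QJu$. A Lipschitz map $U:C\to X$ has *area factor* $q$ if

$$\operatorname{Area}(U\circ u)\le q\operatorname{Area}(u)\quad\text{for every surface } u \text{ in } C.$$

In a Hilbert space, $Ju$ is the area of the parallelogram spanned by $\partial_1u$ and $\partial_2u$. A $\Lambda$-Lipschitz map has area factor $\Lambda^2$.

We add Lipschitz paths formally. A path is identified with its reparametrizations and with the sum of its pieces, reversal changes the sign, and constant paths are zero. For a finite sum $z$ of closed paths in $C$, set

$$\mathcal A(z)=\inf\Big\{\sum_{i=1}^n\operatorname{Area}(u_i):\ u_i \text{ are surfaces in } C,\ z=\sum_{i=1}^n\partial u_i\Big\}.$$

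We need three elementary facts. First, the ruled surface $u(r,a)=(1-a)\alpha(r)+a\beta(r)$ between two paths with metric speeds $|\dot\alpha|$, $|\dot\beta|$ satisfies

$$\operatorname{Area}(u)\le\int\|\alpha-\beta\|\,(|\dot\alpha|+|\dot\beta|)\,dr. \tag{2.1}$$

Taking $\beta$ constant shows that $\mathcal A$ of a closed path is at most its diameter times its length.

Second, let $\psi_1,\dots,\psi_n$ be 1-Lipschitz with pairwise disjoint closed supports, and let $\zeta_1,\dots,\zeta_n$ be $M$-Lipschitz. Green's formula gives

$$\Big|\sum_i\int_z\psi_i\,d\zeta_i\Big|=\Big|\sum_i\int_z\zeta_i\,d\psi_i\Big|\le M\mathcal A(z). \tag{2.2}$$

Third, if $U:C\to C$ has area factor $q<1$, then $\mathcal A(z)\le\mathcal A(z-Uz)+q\mathcal A(z)$. Hence

$$\mathcal A(z)\le(1-q)^{-1}\mathcal A(z-Uz). \tag{2.3}$$

By a *curve* we mean a continuous, piecewise $C^1$ map $x:[0,\infty)\to C$. Given a curve, a measurable function $\rho\ge0$ and times $s\le t$, we write

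$$w=\|x(t)-x(s)\|,\qquad W=W(s,t)=w+\rho(s),\qquad E=\int_s^t\rho^2,\qquad z=x[s,t]-c.$$

Here $x[s,t]$ is the arc of the curve and $c$ is the chord from $x(s)$ to $x(t)$.

**Lemma 2.2.** *Let $K\ge1$ and $\rho>0$. Suppose that $\|\dot x\|\le2\rho$ a.e., that $\rho(t')\le K\rho(t)$ for $t\le t'\le t+1$, and that*

$$E+\mathcal A(z)\le KW^2\quad\text{for all } s\le t. \tag{2.4}$$

*Then either $\|x(t)\|\to\infty$, or $x(t)$ converges in norm and $\rho(t)\to0$.*

**Proof.** We use the following device twice. Let $m$ be nondecreasing on $[s,t]$, with $m(r')-m(r)\le MW(r,r')$ for $r\le r'$. Then

$$\zeta(y)=\inf_{s\le r\le t}\{m(r)+M\rho(r)+M\|y-x(r)\|\}$$

is $M$-Lipschitz on $X$, and

$$0\le\zeta(x(r))-m(r)\le M\rho(r)\qquad(s\le r\le t). \tag{2.5}$$

*Step 1. An arc stays close to its endpoints.* We claim that

$$\|x(r)-x(s)\|\le(4K+2)\,W(s,t)\qquad(s\le r\le t). \tag{2.6}$$

Fix $t_0$, and let $B$ be the best constant in this inequality for $t\le t_0$. It is finite because $\rho$ is bounded away from zero on $[0,t_0]$. For $s\le t\le t_0$, put

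$$\psi(y)=\|y-x(s)\|,\qquad m(r)=\max_{s\le r'\le r}\psi(x(r')),\qquad H=m(t).$$

Since $m(r')-m(r)\le\max_{[r,r']}\|x(\cdot)-x(r)\|$, the device applies with $M=B$.

The function $m$ is locally constant where $\psi\circ x<m$. Integration by parts along the arc therefore gives

$$\int m\,d\psi=Hw-\int m\,dm=Hw-\tfrac12H^2.$$

By (2.5), the integral of $\zeta\,d\psi$ along the arc is at most $Hw-\frac12H^2+2BE$. On the chord, $\psi$ is the arc length and $\zeta\ge H-Bw$, so $\int_c\zeta\,d\psi\ge Hw-Bw^2$. Now (2.2) and (2.4) yield

$$\tfrac12H^2\le B\big(w^2+2E+\mathcal A(z)\big)\le B(2K+1)W^2.$$

By the minimality of $B$, we get $B^2\le B(4K+2)$. This proves (2.6). From now on, $B=4K+2$.

Assume that $\|x(t)\|$ does not tend to infinity. Then $x$ is bounded, by (2.6) with $s=0$. So (2.4) gives $\int_0^\infty\rho^2<\infty$, and $\rho(t)^2\le K^2\int_{t-1}^t\rho^2\to0$.

*Step 2. The curve has a cluster point.* Suppose that $\{x(n)\}$ has no convergent subsequence. Then there are $\delta>0$ and times $s_0<s_1<\cdots$ such that the points $p_i=x(s_i)$ have mutual distances greater than $4\delta$. Fix $n$, and take $s=s_0$, $t=s_{n+1}$. For $1\le i\le n$, let $\psi_i(y)=(2\delta-\|y-p_i\|)_+$. Let $m_i(r)=0$ for $r\le s_i$, and

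$$m_i(r)=\min\Big\{\delta,\ \max_{s_i\le r'\le r}\|x(r')-p_i\|\Big\}\qquad(r\ge s_i).$$

By (2.6), the device applies to $m_i$ with $M=2B$. Call the resulting function $\zeta_i$.

The functions $\psi_i$ have disjoint supports and vanish at $x(s)$ and $x(t)$. Each $m_i$ rises from $0$ to $\delta$, and it does so only while $\psi_i\circ x\ge\delta$. Thus $\int m_i\,d\psi_i=-\int\psi_i\,dm_i\le-\delta^2$ along the arc. Since $\sum_i|(\psi_i\circ x)'|\le2\rho$, it follows from (2.5) that

$$\sum_i\int_{x[s,t]}\zeta_i\,d\psi_i\le-n\delta^2+4BE.$$

On the chord,

$$\Big|\sum_i\int_c\zeta_i\,d\psi_i\Big|=\Big|\sum_i\int_c\psi_i\,d\zeta_i\Big|\le4B\delta w.$$

By (2.2) and (2.4), we obtain $n\delta^2\le4B\delta w+4BKW^2$. The right side is bounded independently of $n$, a contradiction.

Thus $x(t_j)$ converges along some increasing sequence $t_j\to\infty$. Applying (2.6) on $[t_j,t_{j+1}]$ and using $\rho\to0$, we see that the whole curve converges. □

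We can now prove the main result.

**Theorem 2.3.** *Let $F:C\to X$ be $L$-Lipschitz. Assume that, for each $y\in C$, the equation $\dot x=-F(x)$ has a solution $S_ty\in C$, $t\ge0$, starting at $y$. Assume also that $S_\tau$ has area factor $q<1$ for some $\tau>0$. Then there are $b,K>0$, depending only on $L\tau$ and $q$, with the following property. Every curve with*

$$\|\dot x+F(x)\|\le b\|F(x)\|\quad\text{a.e.} \tag{2.7}$$

*either satisfies $\|x(t)\|\to\infty$ or converges in norm to a zero $x^*$ of $F$. In the second case,*

$$\int_0^\infty\|F(x(t))\|^2dt\le KL\|x(0)-x^*\|^2.$$

*In particular, $F$ has a zero whenever $C$ is bounded.*

**Proof.** Rescale time so that $L=1$. Let $b\le1/5$ and $\rho=\|F(x)\|$. Then $\|\dot x\|\le2\rho$ and $|\dot\rho|\le2\rho$. So either $x$ is a constant zero of $F$, or $\rho>0$ everywhere; we assume the latter. Note that $\|F\|\le W$ on the chord $c$, and in particular $\rho(t)\le W$.

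*Step 1. An upper bound for the area.* By Gronwall's inequality, $S_r$ is $e^r$-Lipschitz, $\|F(S_ry)\|\le e^r\|F(y)\|$, and

$$\|S_rx(p)-x(p+r)\|\le be^{2\tau}\rho(p)\qquad(p\ge0,\ 0\le r\le\tau).$$

The cycle $z-S_\tau z$ is the sum of the suitably oriented boundaries of four surfaces:

- the surface $(r,a)\mapsto S_rc(a)$, $0\le r\le\tau$, whose area is at most $2\tau e^{2\tau}wW$;
- the ruled surface between $S_\tau x(p)$ and $x(p+\tau)$, $s\le p\le t$;
- for $p=s$ and $p=t$, the ruled surface between $S_rx(p)$ and $x(p+r)$, $0\le r\le\tau$.

By (2.1) and (2.3), there is $K_0=K_0(\tau,q)\ge1$ such that

$$\mathcal A(z)\le K_0(wW+bW^2+bE). \tag{2.8}$$

*Step 2. A lower bound for the area.* Let $0<\theta\le1/4$. For a time $p$, choose a functional $\ell_p$ of norm one with $\ell_p(-F(x(p)))=\rho(p)$, and put

$$\psi_p(y)=(\theta\rho(p)-\|y-x(p)\|)_+.$$

Whenever the curve lies in the support of $\psi_p$, we have $\|F(x)-F(x(p))\|\le\rho(p)/4$. At such times, (2.7) gives $\ell_p(\dot x)\ge\rho(p)/2$ and $\|\dot x\|\le2\rho(p)$. Hence $\psi_p\,d\ell_p$ is nonnegative along the whole curve, and the interval $[p,p+\theta/4]$ contributes at least $\theta^2\rho(p)^2/16$ to its integral. Moreover, $\psi_p\le\|F\|\le W$ on the chord.

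Therefore, if $p_1,\dots,p_j\in[s,t-1]$ and the supports of the $\psi_{p_i}$ are disjoint, then (2.2) gives

$$\frac{\theta^2}{16}\sum_i\rho(p_i)^2\le\mathcal A(z)+wW. \tag{2.9}$$

*Step 3. The curve makes no close returns.* Put $\eta=1/(2048(K_0+1))$. We prove by induction on the integer $n\ge0$ that

$$\|x(p')-x(p)\|\ge\eta\rho(p)\quad\text{whenever } p\ge0,\ p+1\le p'\le n. \tag{2.10}$$

This is void for $n=0$. Assume it for $n$, and let $s\le t\le n+1$. Take $\theta=\eta/4$, and let the $p_i$ be those of the times $s,s+1,\dots$ which do not exceed $t-1$.

If $p<p'$ are two of these times and $d=\|x(p')-x(p)\|$, then $\rho(p)\le d/\eta$ and $\rho(p')\le\rho(p)+d\le2d/\eta$. So the supports are disjoint. Also $E\le e^4\big(\sum_i\rho(p_i)^2+W^2\big)$, because $|\dot\rho|\le2\rho$. By (2.8) and (2.9),

$$E\le e^4W^2+16e^4\theta^{-2}\big((2K_0+1)W^2+K_0bE\big).$$

If $b\le\theta^2/(32e^4K_0)$, we obtain

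$$E\le K_1W^2, \tag{2.11}$$

where $K_1$ depends only on $K_0$.

Now suppose that $s+1\le t\le n+1$ and $w<\eta\rho(s)$. Then $W\le2\rho(s)$. Apply (2.9) with $\theta=1/4$ and the single time $s$. Together with (2.8) and (2.11), this gives

$$\frac1{256}\le2(K_0+1)\eta+4K_0(1+K_1)b.$$

This is false once $4K_0(1+K_1)b\le1/1024$. With this choice of $b$, the induction is complete.

Consequently, (2.11) holds for all $s\le t$, and (2.8) gives (2.4). Lemma 2.2 yields the alternative, and $\rho\to0$ shows that the limit is a zero of $F$. The integral estimate follows from (2.11), since $\rho(0)\le\|x(0)-x^*\|$. □

**Corollary 2.4.** *Let $C$ be bounded, and let $T:C\to C$ be Lipschitz. Suppose that there is $\gamma>0$ such that $T_\lambda=(1-\lambda)I+\lambda T$ has area factor $1-\gamma\lambda$ for all small $\lambda>0$. Then $T$ has a fixed point. Moreover, there are $\bar\lambda,K>0$, depending only on $\gamma$ and the Lipschitz constant, such that every sequence*

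$$x^{k+1}=T_{\lambda_k}x^k,\qquad x^0\in C,\quad 0<\lambda_k\le\bar\lambda,\quad\sum_k\lambda_k=\infty,$$

*converges in norm to a fixed point $x^*$, with $\sum_k\lambda_k\|x^k-Tx^k\|^2\le K\|x^0-x^*\|^2$.*

**Proof.** Let $F=I-T$ have Lipschitz constant $L$. The Euler approximations $T_{t/n}^n$ map $C$ into $C$, have bounded Lipschitz constants, and converge uniformly to the flow $S_t$.

The area of $u$ is the supremum of the sums $\sum_i\int_{Q_i}\det D(\psi_i\circ u,\zeta_i\circ u)$, taken over finite measurable partitions of $Q$ and 1-Lipschitz $\psi_i,\zeta_i$. By the weak continuity of Jacobians, area is therefore lower semicontinuous under uniform convergence with bounded Lipschitz constants. Thus $S_1$ has area factor $e^{-\gamma}$.

Join the iterates by segments, spending time $\lambda_k$ on the $k$-th one. On that segment, $\dot x=-F(x^k)$ and $\|F(x)-F(x^k)\|\le L\lambda_k\|F(x^k)\|$. So (2.7) holds for small $\bar\lambda$, and Theorem 2.3 applies. □

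If $T$ is a contraction with constant $\theta<1$, the hypothesis holds with $\gamma=1-\theta$. Thus Corollary 2.4 contains Banach's existence theorem on bounded convex sets.

## 3. Modified Projection Method

We return to a Hilbert space $\mathcal H$. The constraint in (1.2) makes the underlying vector field discontinuous, so Theorem 2.3 does not apply directly. Lemma 2.2 still does.

**Definition 3.1.** A Lipschitz mapping $F:C\to\mathcal H$ is *$\gamma$-strongly monotone on $k$-planes*, where $\gamma>0$, if for every $k$-dimensional simplex in $C$, with orthonormal tangent basis $e_1,\dots,e_k$,

$$\sum_{i=1}^k\langle\partial_{e_i}F,e_i\rangle\ge k\gamma\quad\text{a.e. on the simplex.}$$

For $k=2$ we say *on planes*.

For $k=1$ this is strong monotonicity, and the condition becomes weaker as $k$ grows. For smooth $F$ on $\mathbb R^n$, the case $k=2$ says that the two smallest eigenvalues of the symmetric part of $F'$ have sum at least $2\gamma$. For instance, $F(x)=(-x_1,3x_2)$ on $[-1,1]^2$ is 1-strongly monotone on planes. Its variational inequality has three solutions and no Minty solution.

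**Lemma 3.2.** *If $F$ is $L$-Lipschitz and $\gamma$-strongly monotone on planes, with $\gamma\le L$, then $I-\lambda F$ has area factor $1-2\lambda\gamma+\lambda^2L^2$ for each $\lambda>0$.*

**Proof.** Let $u$ be a surface in $C$. Both $u$ and $F\circ u$ are differentiable at almost every point $p$. If $Du(p)$ has rank less than two, so does the derivative of $(I-\lambda F)\circ u$. Otherwise, choose $a_1,a_2\in\mathbb R^2$ such that the vectors $e_i=Du(p)a_i$ are orthonormal, and put $d_i=D(F\circ u)(p)a_i$. Then $\|d_i\|\le L$.

The triangle with vertices $u(p)$, $u(p+ha_1)$, $u(p+ha_2)$ lies in $C$. Its point with affine coordinates $(\alpha_1,\alpha_2)$ is within $o(h)$ of $u(p+h\sum\alpha_ia_i)$, so $F$ equals $F(u(p))+h\sum\alpha_id_i+o(h)$ there. Applying the divergence theorem on the triangle and letting $h\to0$ gives $\sum\langle d_i,e_i\rangle\ge2\gamma$. Hence the parallelogram spanned by the vectors $e_i-\lambda d_i$ has area at most

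$$\tfrac12\sum_i\|e_i-\lambda d_i\|^2\le1-2\lambda\gamma+\lambda^2L^2. \qquad □$$

**Corollary 3.3.** *Let $C\subset\mathcal H$ be bounded, and let $T:C\to C$ have area factor $q<1$ and Lipschitz constant $\Lambda<1+\sqrt{1-q}$. Then $T$ has a fixed point.*

**Proof.** We may assume $\Lambda\ge1$. At almost every point of a triangle, the singular values of the derivative of $T$ satisfy $s_i\le\Lambda$ and $s_1s_2\le q$. From $(\Lambda-s_1)(\Lambda-s_2)\ge0$ we get $s_1+s_2\le\Lambda+q/\Lambda<2$. Thus $I-T$ is strongly monotone on planes. Apply Lemma 3.2 and Corollary 2.4. □

We do not know whether the restriction on $\Lambda$ can be removed.

For problem (1.1), we make the following assumptions.

**(A1)** $f(x,y)=g(x,y)+\varphi(y)-\varphi(x)$, where $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, $g(x,x)=0$, and $g(x,\cdot)$ is convex and differentiable with gradient $G(x,\cdot)$.

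**(A2)** $\|G(x,y)-G(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}$ on $C\times C$.

**(A3)** $F(x)=G(x,x)$ is $\gamma$-strongly monotone on planes, with $0<\gamma\le L$.

Such an $f$ is of Lipschitz type in the sense of [13], with both constants equal to $L/2$. We set $\varphi=+\infty$ outside $C$. By convexity, every point with $0\in F(x)+\partial\varphi(x)$ solves (1.1).

**Algorithm 3.4.** Choose $x^0\in C$ and stepsizes $\lambda_k>0$ with $\sum_k\lambda_k=\infty$. For $k=0,1,\dots$, do the following.

*Step 1.* Compute $x^{k+1}$ by (1.2).

*Step 2.* Put

$$v_k=\frac{x^{k+1}-x^k}{\lambda_k},\qquad\xi_{k+1}=-v_k-G(x^k,x^{k+1}),\qquad r_{k+1}=\|F(x^{k+1})+\xi_{k+1}\|.$$

The optimality condition for (1.2) is $\xi_{k+1}\in\partial\varphi(x^{k+1})$. Thus $r_{k+1}$ is a computable residual.

**Theorem 3.5.** *There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Assume* (A1)–(A3), *and let $\lambda_k\le\kappa_0\gamma/L^2$. Then either $\|x^k\|\to\infty$, or $\{x^k\}$ converges strongly to a solution $x^*$ of* (1.1) *and*

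$$\sum_{k\ge m}\lambda_kr_k^2\le\frac{\kappa_1}{\gamma}\big(L\|x^m-x^*\|+r_m\big)^2\qquad(m\ge1). \tag{3.1}$$

*In particular, if $C$ is bounded, then* (1.1) *has a solution and the method converges strongly from every starting point.*

**Proof.** Dividing $f$ by $L$, we may assume $L=1$. Let $\kappa_0\le1/6$, and choose an integer $N$ such that $b=1/N$ lies in $[\kappa_0\gamma,2\kappa_0\gamma]$. The signs $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\kappa_0$.

Put $t_1=0$ and $t_{k+1}=t_k+\lambda_k$. On $[t_k,t_{k+1})$, let $x(t)=x^k+(t-t_k)v_k$ and $\rho(t)=r_k$. By (A2), on this interval

$$\|\dot x+\xi_{k+1}+F(x)\|\le\lambda_k\|v_k\|. \tag{3.2}$$

*Step 1. Speeds.* For $k\ge1$, let $\epsilon_k=\langle\xi_{k+1}-\xi_k,v_k\rangle$. The monotonicity of $\partial\varphi$ and (A2) give

$$0\le\epsilon_k\le\|v_k\|\big(r_k-(1-\lambda_k)\|v_k\|\big),\qquad r_{k+1}\le(1+\lambda_k)\|v_k\|.$$

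Hence $(1-\lambda_k)\|v_k\|\le r_k$ and $r_{k+1}\le e^{3\lambda_k}r_k$. It follows that

$$\|\dot x\|\le2\rho,\qquad\rho(t')\lesssim\rho(t)\ \ (t\le t'\le t+2),\qquad\rho(t+b)\lesssim\|\dot x(t)\|\ \text{ a.e.}$$

In the notation of Section 2, these bounds imply

$$E\lesssim\rho(s)^2+\int_s^t\|\dot x\|^2,\qquad\rho(t)^2\lesssim\rho(s)^2+E. \tag{3.3}$$

Also, $0\le r_k-(1-\lambda_k)\|v_k\|\le r_k-r_{k+1}+2\lambda_k\|v_k\|$. Telescoping gives

$$\sum_{k:\ t_m\le t_k\le t_m+1}\epsilon_k\lesssim r_m^2. \tag{3.4}$$

On $[t_k,t_{k+1}]$, the convex function $\varphi(x(t))-\langle\xi_{k+1},x(t)\rangle$ has its minimum at the right endpoint, so it is nonincreasing. Since $\xi_k\in\partial\varphi(x^k)$, its total decrease is at most $\lambda_k\epsilon_k$. Therefore, on this interval,

$$\varphi(y)\ge\varphi(x(t))+\langle\xi_{k+1},y-x(t)\rangle-\lambda_k\epsilon_k\qquad(y\in C). \tag{3.5}$$

*Step 2. Comparison with a fixed map.* Let $T=\operatorname{prox}_{b\varphi}\circ(I-bF)$ and $U=T^N$. The maps $T^j$, $j\le N$, are $e$-Lipschitz. By Lemma 3.2, $U$ has area factor $(1-b\gamma)^N\le e^{-\gamma}$. We claim that

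$$\|T^jx(t)-x(t+jb)\|\lesssim b\rho(t)\qquad(0\le j\le N). \tag{3.6}$$

The argument follows the error analysis of Nochetto, Savaré and Verdi [15]. Let $t\in[t_m,t_{m+1})$, and let $y(\cdot)$ be the polygon with $y(t_m+jb)=T^jx^m$. Its vertices are generated by Algorithm 3.4 with $G(x,y)=F(x)$, starting from the same pair $(x^m,\xi_m)$. So (3.2) and Step 1 hold for $y$, with numbers $\epsilon_j'$ in place of $\epsilon_k$. Adding (3.5) for the two polygons and using (3.2), we get, a.e. on $[t_m,t_m+1]$,

$$\tfrac12\big(\|x-y\|^2\big)'\le\|x-y\|^2+O(br_m)\|x-y\|+\lambda_k\epsilon_k+b\epsilon_j',$$

where $k$ and $j$ index the current segments. By (3.4), the last two terms have integral $O(b^2r_m^2)$. Gronwall's inequality gives $\|x-y\|\lesssim br_m$. Replacing $t_m$ by $t$ changes the points in (3.6) by $O(br_m)$, which proves the claim.

*Step 3. Areas.* By (2.1) and (3.6), the ruled surface between $Ux(p)$ and $x(p+1)$, $s\le p\le t$, has area $O(bE)$. After its boundary is subtracted from $z-Uz$, there remains the closed path

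$$x[s,s+1]+[x(s+1),Ux(s)]+Uc+[Ux(t),x(t+1)]-x[t,t+1]-c.$$

Its length is $O(W+\rho(t))$. Its diameter is $O(W+b\rho(t))$, by (3.6) and the bound $\|T^jx(t)-T^jx(s)\|\le ew$. Using (2.1), (2.3) and (3.3), we obtain

$$\mathcal A(z)\lesssim\gamma^{-1}\big(W^2+W\rho(t)+bE\big). \tag{3.7}$$

*Step 4. Energy.* By (3.2) and the monotonicity noted before (3.5),

$$(1-b)\int_s^t\|\dot x\|^2\le\varphi(x(s))-\varphi(x(t))-\int_c\langle F,dx\rangle-\int_z\langle F,dx\rangle.$$

By (3.2), (3.4) and (3.5) at time $s$, the first three terms on the right have sum at most $O(W^2)$. Green's formula gives

$$\int_{\partial u}\langle F,dx\rangle=\int_Q\big(\langle\partial_1(F\circ u),\partial_2u\rangle-\langle\partial_2(F\circ u),\partial_1u\rangle\big),$$

and the integrand has modulus at most $2Ju$. So the last term is at most $2\mathcal A(z)$. Together with (3.3) and (3.7), this yields

$$E\lesssim\gamma^{-1}\big(W^2+W\rho(t)+bE\big).$$

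Since $b\le2\kappa_0\gamma$, the last term can be absorbed when $\kappa_0$ is small enough. Then

$$E\lesssim\gamma^{-1}\big(W^2+W\rho(t)\big). \tag{3.8}$$

By (3.3), $\rho(t)\lesssim W+\sqrt E$. Hence (3.7) and (3.8) give $E+\mathcal A(z)\lesssim\gamma^{-2}W^2$.

If some $r_k$ vanishes, the sequence is constant from then on, with zero residual. Otherwise Lemma 2.2 applies. So, unless $\|x^k\|\to\infty$, we have $x^k\to x^*$ and $r_k\to0$. Then $\xi_k\to-F(x^*)$, and the closedness of $\partial\varphi$ shows that $x^*$ is a solution. Finally, (3.1) follows from (3.8) with $s=t_m$ and $t\to\infty$. □

**Corollary 3.6.** *Let $C$ be bounded, and let $F$ be $L$-Lipschitz and $\gamma$-strongly monotone on planes, with $\gamma\le L$. Let $\mu:C\to[\mu_0,\mu_1]$ be any function, where $\mu_0>0$. If $0<\lambda_k\le\kappa_0\gamma/(\mu_1L^2)$ and $\sum_k\lambda_k=\infty$, then*

$$x^0\in C,\qquad x^{k+1}=Pr_C\big(x^k-\lambda_k\mu(x^k)F(x^k)\big)$$

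*converges strongly to a solution of $VI(\mu F,C)$. Here $Pr_C$ is the metric projection.*

**Proof.** Apply Theorem 3.5 to $f(x,y)=\langle F(x),y-x\rangle$ with stepsizes $\lambda_k\mu(x^k)$. □

The strongly pseudomonotone example of [2, 9] has this form, with $F=I$.

The order $\gamma/L^2$ of the stepsize cannot be improved. Indeed, take $F=\gamma I+\sqrt{L^2-\gamma^2}\,R$ on the unit disc, where $R$ is the rotation by a right angle. For $\lambda\ge2\gamma/L^2$, iterates starting on the circle stay there, while the only solution is $0$.

## 4. Illustrative Examples

**Example 4.1 (Nash–Cournot markets).** In the model of [2], firm $i$ earns $x_ip_i(\sigma_x)-h_i(x_i)$, where $\sigma_x=\sum_jx_j$. Let $C\subset\mathbb R^n_+$ be any compact convex set, so that joint constraints are allowed. Assume that each cost $h_i$ is convex and continuous, and that each price $p_i$ is $C^2$ on $[0,\infty)$ with $p_i'<0$. Assume also that $y\mapsto yp_i(y+s)$ is concave on $[0,\infty)$ for each $s\ge0$. The equilibrium problem satisfies (A1) and (A2), with

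$$\varphi(x)=\sum_ih_i(x_i),\qquad g(x,y)=\sum_i\big[x_ip_i(\sigma_x)-y_ip_i(\sigma_x-x_i+y_i)\big].$$

Put $u_i(x)=-p_i'(\sigma_x)-x_ip_i''(\sigma_x)$. Choose $d,M>0$ such that $-p_i'(\sigma_x)\ge d$ and $\|u(x)\|\le M$ on $C$. Then

$$\langle F'(x)v,v\rangle=-\sum_ip_i'(\sigma_x)v_i^2+\sigma_v\langle u(x),v\rangle\ge\frac d2\|v\|^2-\frac{M^2}{2d}\sigma_v^2.$$

Equip $\mathbb R^n$ with the Hilbert norm $\|v\|_*^2=\|v\|^2+\nu\sigma_v^2$, where $\nu=2M^2/d^2$. The quadratic form above is unchanged when both the gradient and the inner product refer to this norm.

If $e_1,e_2$ are orthonormal for the new norm, then $\sigma_{e_1}^2+\sigma_{e_2}^2\le1/\nu$, and hence $\|e_1\|^2+\|e_2\|^2\ge1$. So the values of the form at $e_1$ and $e_2$ add up to at least $d/4$, and (A3) holds with $\gamma=d/8$.

Thus (1.2), with the norm $\|\cdot\|_*$ and small nonsummable steps, converges for every such market, whatever the number of equilibria. Searching over the total output is a classical way to compute Cournot equilibria [14]; here no such search is needed.

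**Example 4.2 (No compactness).** On the unit ball of $\ell^2$, with standard basis $\{e_i\}$, let

$$Tx=\sum_i\Big(x_i-\sup_{j\ne i}x_j\Big)_+e_i.$$

At most one coefficient is nonzero, and $T$ is a $\sqrt2$-Lipschitz retraction onto $\bigcup_i[0,1]e_i$. Restrict $T$ to a triangle and project its values onto the plane of the triangle. The image has zero area, so the derivative is singular a.e. and has trace at most $\sqrt2$. Hence $I-T$ is strongly monotone on planes, although its solution set $\bigcup_i[0,1]e_i$ is not compact. In particular, the flows of Theorem 2.3 need not have a compact attractor.

Finally, we show that dimension two is the limit. The construction adapts an idea of Lin and Sternfeld [12].

**Theorem 4.3.** *On the closed unit ball $C$ of $L^2(\mathbb R)$ there is a Lipschitz mapping $F$ which is strongly monotone on 3-planes and satisfies*

$$\inf_{x\in C}\|x-Pr_C(x-F(x))\|>0.$$

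**Proof.** Let $Y$ be the cone of pairs $(r,\theta)\in[0,1]\times[0,\infty)$, with all pairs $(0,\theta)$ identified. Its metric is given by

$$d^2=(r-r')^2+2rr'\omega,\qquad\omega=1-\cos\min\{\alpha,\pi\},\qquad\alpha=|\theta-\theta'|.$$

This is a complete CAT(0) space [4, Theorem II.3.14]. Define $\iota:Y\to C$ by

$$\iota(r,\theta)(t)=r(2/\pi)^{1/4}e^{-(t-\theta)^2}.$$

Squared distances in the image equal $(r-r')^2+2rr'(1-e^{-\alpha^2/2})$. We have

$$0.45\,\omega\le1-e^{-\alpha^2/2}\le\omega.$$

The upper bound follows from $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi]$. If $\omega\le1.8$, the lower bound follows from $\alpha^2/2\ge\omega$ and $1-e^{-\omega}\ge0.45\,\omega$. If $\omega>1.8$, then $\alpha>2.4$ and the middle term exceeds $0.9$.

Thus $\iota$ is 1-Lipschitz, and its inverse has Lipschitz constant $\mu=0.45^{-1/2}<3/2$. By the theorem of Lang and Schroeder [10], a Lipschitz map from a subset of a Hilbert space into a complete CAT(0) space extends to the whole space with the same constant. So there is a $\mu$-Lipschitz map $P:C\to Y$ with $P\circ\iota=\mathrm{id}$.

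Let $\chi_j(r)=\min\{1,(6r-j)_+\}$ and $\eta(\theta)=\min\{1,(\theta-2)_+\}$. Define $\Phi(r,\theta)=(R,\Theta)$ by

$$R=1-\eta\,(\chi_1-\chi_3),\qquad\Theta=(\chi_2-\chi_4)(\theta-1)_++\chi_4\,(\theta+1).$$

This map is constant for $r\le1/6$. The gradient of $R$ is bounded. The gradient of $\Theta$ is bounded outside the set $\{1/3\le r\le1/2,\ \theta\ge3\}$, on which $R=0$. Hence $\Phi:Y\to Y$ is Lipschitz.

Moreover, $d(y,\Phi y)\ge1/8$ for all $y\in Y$:

- If $r\ge5/6$, then $\Theta=\theta+1$, and the distance is at least $r\sin1$.
- If $r\le5/6$ and $R=1$, the distance is at least $1/6$.
- If $R<1$, then $r>1/6$ and $\Theta\le\theta-1$, and the distance is at least $r\sin1$.

Let $\Phi_\beta y$ be the point at fraction $\beta$ of the geodesic from $y$ to $\Phi y$. By the convexity of the metric, $\Phi_\beta$ is $(1+\beta\operatorname{Lip}\Phi)$-Lipschitz. For small $\beta>0$, the map $T=\iota\circ\Phi_\beta\circ P:C\to C$ therefore has a Lipschitz constant $\Lambda<3/2$. Since $PT=\Phi_\beta P$,

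$$\mu\|x-Tx\|\ge d(Px,\Phi_\beta Px)\ge\beta/8\qquad(x\in C).$$

Put $F=I-T$, so that $Pr_C(x-F(x))=Tx$. The range of $T$ lies in countably many surfaces. As in Example 4.2, the projected derivative of $T$ on a three-dimensional simplex is singular a.e., so its trace is at most $2\Lambda$. Hence $F$ is strongly monotone on 3-planes, with $3\gamma=3-2\Lambda>0$. □

## References

[1] L. Ambrosio and B. Kirchheim, Currents in metric spaces, Acta Math. 185 (2000), 1-80.

[2] P. N. Anh and P. M. Tuan, Modified projection method extended to strongly pseudomonotone Ky Fan inequalities, JP J. Fixed Point Theory Appl. 9 (2014), 143-157.

[3] M. Anikushin, On the Bendixson criterion for attractors of dynamical systems in metric spaces, arXiv:2611.10918, 2026.

[4] M. R. Bridson and A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[5] Continuous best-response dynamics in concave games, preprint, arXiv:2612.39751, 2026.

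[6] L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022, 2020.

[7] M. Gromov, Filling Riemannian manifolds, J. Differential Geom. 18 (1983), 1-147.

[8] P. Hartman and C. Olech, On global asymptotic stability of solutions of differential equations, Trans. Amer. Math. Soc. 104 (1962), 154-178.

[9] P. D. Khanh and P. T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, J. Global Optim. 58 (2014), 341-350.

[10] U. Lang and V. Schroeder, Kirszbraun's theorem and metric spaces of bounded curvature, Geom. Funct. Anal. 7 (1997), 535-560.

[11] M. Y. Li and J. S. Muldowney, On R. A. Smith's autonomous convergence theorem, Rocky Mountain J. Math. 25 (1995), 365-379.

[12] P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633-639.

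[13] G. Mastroeni, On auxiliary principle for equilibrium problems, Equilibrium Problems and Variational Models, P. Daniele, F. Giannessi and A. Maugeri, eds., Kluwer, Dordrecht, 2003, pp. 289-298.

[14] F. H. Murphy, H. D. Sherali and A. L. Soyster, A mathematical programming approach for determining oligopolistic market equilibrium, Math. Program. 24 (1982), 92-106.

[15] R. H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53 (2000), 525-589.

[16] R. A. Smith, Some applications of Hausdorff dimension inequalities for ordinary differential equations, Proc. Roy. Soc. Edinburgh Sect. A 104 (1986), 235-259.

[17] C. Wu, I. Kanevskiy and M. Margaliot, k-contraction: theory and applications, Automatica 136 (2022), 110048.
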